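\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\Lbarsq}{\overline{\mathcal{L}^2}}

\title{Coded Caching via Hidden Sampling:\\ A constant rate scheme with subpacketization $K^{1+\varepsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Coded caching lets a server satisfy $K$ users at a rate that does not grow with $K$, provided that each user caches a constant fraction of every file. Its main cost is the \emph{subpacketization}, the number of subfiles per file. We show that for all fixed $\mu\in(0,1)$ and $\varepsilon>0$, and all sufficiently large $K$, there is a scheme with cached fraction at most $\mu$, subpacketization at most $K^{1+\varepsilon}$, and rate bounded by a constant that depends only on $\mu$ and $\varepsilon$. The scheme uses symmetric uncoded caching and clique cover delivery. In the same framework, the projective geometry scheme of Chittoor, Bhavana and Krishnan has rate $\Theta(K/\log K)$ and subpacketization $K^{O(\log K)}$. For symmetric uncoded caching with at least $K$ files, a constant rate forces subpacketization $\Omega(K)$, so the limiting exponent $1$ is optimal. As a consequence, for every $\varepsilon>0$ and all large $\nu$ there are Ruzsa--Szemer\'edi graphs on $\nu$ vertices with $\nu^{1-\varepsilon}$ induced matchings of size $\Omega_\varepsilon(\nu)$. The construction is probabilistic, and its constants are very large.
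\end{abstract}

\section{Introduction}
Much of the peak load on a broadcast network comes from content that is available long before it is requested. \emph{Coded caching}, introduced by Maddah-Ali and Niesen \cite{MaN}, stores parts of this content at the users in such a way that one later transmission is useful to many of them.

The model has a server with $N$ files and $K$ users, each with a cache that can hold $M$ files. Every file is cut into $F$ subfiles of equal size, and $F$ is called the \emph{subpacketization}. The caches are filled before the demands are known. Each user then requests a file, and the server broadcasts until all requests can be decoded. The \emph{rate} $R$ is the worst case length of this broadcast, measured in files. The scheme of \cite{MaN} has $R<N/M$ for any number of users, but for constant $M/N$ its subpacketization is exponential in $K$.

Many constructions trade rate for subpacketization, and most of them can be described by the placement delivery arrays of \cite{YCTC}. Shangguan, Zhang and Ge \cite{SZG} asked how small $F$ can be when $R$ and $M/N$ are constants. They achieved $F=2^{O(K^{1/t})}$ for each fixed $t$, and deduced from the theorem of Ruzsa and Szemer\'edi \cite{RS} that no such array has $F=\Theta(K)$. Shanmugam, Tulino and Dimakis \cite{STD} used the graphs of Alon, Moitra and Sudakov \cite{AMS} to get $F=K$ with a rate that is an arbitrarily small power of $K$. Recent schemes with $F=K$ are surveyed in \cite{WPC}. At constant rate, the smallest published subpacketization that we know of is $K^{O(\log\log K)}$. It comes from reading the graphs of Fischer et al.\ \cite{FLN} and of Goel, Kapralov and Khanna \cite{GKK} as caching schemes. These graphs have $\nu$ vertices and $\nu^{\Omega(1/\log\log\nu)}$ induced matchings of linear size; see \cite{FHS,JXLX} for the state of that problem.

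Chittoor, Bhavana and Krishnan \cite{CBK} worked in the line graph framework of \cite{PK}. Their main theorem uses projective geometry to give a scheme with an arbitrarily small constant cached fraction, $F=K^{O(\log K)}$ and $R=\Theta(K/\log K)$. The later schemes of \cite{CK,CKSB} for small caches lower this rate by logarithmic factors. We improve both parameters, as follows.
\begin{quote}
\emph{For all fixed $\mu\in(0,1)$ and $\varepsilon>0$ and all sufficiently large $K$, there is a scheme with $M/N\le\mu$, $F\le K^{1+\varepsilon}$, and rate at most a constant $R(\mu,\varepsilon)$.}
\end{quote}
This is Theorem~\ref{main}. It is an asymptotic existence result. The constant $R(\mu,\varepsilon)$ is far larger than the rate of \cite{MaN}, and we claim no gain for practical values of $K$.

Section~\ref{review} recalls the line graph framework. Section~\ref{lower} records the standard lower bound against which our exponent should be measured. Section~\ref{scheme} contains the construction. Section~\ref{asym} derives its asymptotics and the consequence for Ruzsa--Szemer\'edi graphs, and compares it with earlier schemes.

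Several ingredients are borrowed. Digit expansions combined with vectors of equal length go back to Behrend \cite{Beh}. Shifting a random point along a codeword and detecting the shift by an inner product is the method of \cite{FLN}, and discarding atypical pairs is the method of \cite{AMS}. Combining the rows of an interleaved code and inspecting a few of its columns is familiar from proof systems \cite{AHIV}. We compare mixtures of distributions by the second moment method of hypothesis testing \cite{IS}. Our reuse of occupied memory is in the spirit of catalytic computation \cite{BCKLS}.

\textit{Notations and Terminology:} Logarithms are binary, $[n]=\{1,\dots,n\}$, and $\{x\}$ is the fractional part, taken coordinatewise for vectors. A scalar subtracted from a vector is subtracted from each coordinate. Constants in $O(\cdot)$ are absolute in Section~\ref{scheme}. A \emph{$p$-random} subset contains each element independently with probability $p$. Two laws are \emph{within $\alpha$} if their total variation distance is at most $\alpha$. We write $\chi^2(P\|P')=\int (dP/dP')^2\,dP'-1$. The laws $P,P'$ are within $\sqrt{\chi^2(P\|P')}$, the divergence $\chi^2$ is jointly convex, and $1+\chi^2$ is multiplicative over products. We use two bounds of Hoeffding \cite{Hoe}. If $|U|\le a$, then $\E e^U\le e^{\E U+a^2/2}$. If $U$ is a sum of $r$ independent variables, each confined to an interval of length $2\theta$, then
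\begin{equation}\label{hoef}
\Pr\big(|U-\E U|>x\theta\sqrt r\big)\le 2e^{-x^2/2}.
\end{equation}

\section{Review of the line graph framework}\label{review}
Let $\mathcal K$ be the set of users and $\mathcal F$ the set of subfile indices. Subfile $f$ of file $i$ is an element $W_{i,f}$ of a finite Abelian group. In \emph{symmetric uncoded caching}, for each $f$ a user stores either all of $W_{1,f},\dots,W_{N,f}$ or none of them. Such a placement is described by the set $V\subseteq\mathcal K\times\mathcal F$ of pairs $(k,f)$ for which user $k$ stores none. This is the vertex set of the caching line graph $\mathcal L$ of \cite{PK}, in which two pairs are adjacent when they share a coordinate.

By \cite[Lemma 2]{CBK}, two vertices $(j,f),(k,f')$ are adjacent in $\Lbarsq$, the complement of the square of $\mathcal L$, exactly when
\begin{equation}\label{clique}
j\ne k,\qquad f\ne f',\qquad (k,f)\notin V,\qquad (j,f')\notin V .
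\end{equation}
A clique of $\Lbarsq$ is called a \emph{transmission clique}.

\begin{lemma}[\cite{PK,YCTC}]\label{cover}
Suppose that each user lies in exactly $(1-\frac MN)F$ pairs of $V$, and that $V$ is partitioned into at most $RF$ transmission cliques. Then there is a coded caching scheme with cached fraction $M/N$, subpacketization $F$ and rate at most $R$.
\end{lemma}
\begin{IEEEproof}
Let $d_k$ be the demand of user $k$. For each clique the server sends the sum of $W_{d_k,f}$ over its vertices $(k,f)$. By \eqref{clique}, every user that appears in the clique has cached all the terms except its own.
\end{IEEEproof}
Unlike \cite{CBK}, we do not require the cliques to have equal sizes.

\section{A lower bound on the subpacketization}\label{lower}
The following bound is standard; compare the first term in \cite[Theorem 3]{CBK}. We include its short proof.
\begin{theorem}\label{LB}
If $N\ge K$, then every scheme with symmetric uncoded caching satisfies $RF\ge K(1-\frac MN)$.
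\end{theorem}
\begin{IEEEproof}
By averaging, some index $f$ is missing from at least $K(1-\frac MN)$ caches. Let the owners of these caches request distinct files, and fix all subfiles other than the requested ones with index $f$. These caches are then fixed, so the broadcast determines all the remaining subfiles. It must therefore be at least as long as they are together.
\end{IEEEproof}

\section{A new scheme based on hidden sampling}\label{scheme}
Users will be binary matrices whose rows are codewords. A subfile index will be a random seed, and a transmission will be labelled by an output computed from a seed and a user. We define two kinds of such computations. A \emph{selector} guarantees that two users who could be confused are separated by a short linear hash. A \emph{sampler} guarantees that they differ in many columns of a small random set. Each is built from the other, and one selector gives the caching scheme.

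\subsection{Parameters, selectors and samplers}
Fix $0<\varepsilon\le\frac12$. By the Gilbert--Varshamov bound there is $\delta\in(0,\frac12)$ such that for all large $r$ there is a binary linear code $\cC$ of length $r$, dimension at least $(1-\varepsilon/5)r$ and minimum distance at least $\delta r$. A \emph{word of height $b$} is a $b\times r$ matrix with rows in $\cC$, that is, an element of $\cC^b$. Distinct words differ in at least $\delta r$ columns. If $H$ is a binary matrix with $b$ columns and $k\in\cC^b$, then $Hk$ is again a word. Moreover, $Hj$ and $Hk$ can differ only in columns where $j$ and $k$ differ.

Let $n_0$ be a sufficiently large constant depending only on $\varepsilon$. A \emph{level} is an integer $n$ with $n_0\le n\le r^{1/10000}$. At level $n$ we put
\begin{gather*}
h=\lceil\sqrt n\,\rceil,\qquad \kappa=\lceil\log n\rceil,\qquad Q=2^\kappa,\qquad s=\lceil\sqrt{\log n}\,\rceil,\\
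\theta=n^{10},\qquad \eta=n^{-20},\qquad \Theta=n^{11}\sqrt r,\qquad \beta_n=(\log n)^{-1/3}.
\end{gather*}
The level is \emph{high} if $h\ge2\log r$, and \emph{low} otherwise. A height $b$ is \emph{admissible} at level $n$ if $\sqrt r/n\le b\le r$. We have not optimized any of the exponents.

\begin{definition}
An \emph{encoder} of level $n$ on a finite set of inputs consists of a random seed $\omega$ and, for each input $k$, an output $Y(\omega,k)$, a set $A_k$ of seeds and a set $B_k$ of matrices. All outputs and all members of $B_k$ are binary matrices with $r$ columns and a fixed number of rows. The encoder has \emph{error} $\alpha$, $b$ \emph{free rows} and \emph{excess} $x$ if the following hold.
\begin{itemize}
\item For every $k$, we have $\Pr(A_k)\ge1-\alpha$, the output $Y(\omega,k)$ is within $\alpha$ of uniform, and $B_k$ misses at most a fraction $\alpha2^{-n}$ of all matrices.
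\item There are a fixed set of $b$ rows, called free, and a fixed binary subspace of dimension at most $xr$ with the following property. For all $\omega,j,k$, the matrix $Y(\omega,j)-Y(\omega,k)$ with its free rows deleted lies in this subspace.
\end{itemize}
We say that $k$ \emph{accepts} $(\omega,j)$ if $\omega\in A_j\cap A_k$ and $Y(\omega,j)$ differs from some member of $B_k$ in at most $n\sqrt r$ columns.
\end{definition}
An unrestricted row can be declared non-free at a cost of $1$ in the excess.

\begin{definition}
A \emph{selector} of level $n$ and height $b$ is an encoder on $\cC^b$ with error $n^{-3}$, $b$ free rows and excess $\beta_nb/2$. Its seed determines a binary $\lceil3b/n\rceil\times b$ matrix $H$ from a fixed family of at most $2^{n^{161}}$ matrices. Whenever $k\neq j$ accepts $(\omega,j)$, we require $Hk\ne Hj$.
\end{definition}

Suppose that a seed determines a $p$-random set $I\subseteq[r]$. A \emph{view} of $I$ is a random vector $z=(z_1,\dots,z_r)$ whose entries are independent given the seed, where $z_i$ has a fixed law $P_i^1$ if $i\in I$ and a fixed law $P_i^0$ otherwise. Its \emph{strength} is $rp^2\max_i\chi^2(P_i^1\|P_i^0)$.

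\begin{definition}
Let $1\le t\le n$. A \emph{sampler} of level $n$ for $t$ words of height $b$ is an encoder on $(\cC^b)^t$ with error $1/n$, $tb$ free rows and excess $\beta_ntb$. Its seed determines a $p$-random set $I\subseteq[r]$, where $p=n^{250}/\sqrt r$, and it has the following two properties.
\begin{itemize}
\item \emph{Separation.} If $k$ accepts $(\omega,j)$ and the $\ell$-th words of $j$ and $k$ are distinct, then these words differ in at least $(\delta-n^{-1/10})pr$ columns of $I$.
\item \emph{Hiding.} For each $j$ and each view $z$ of $I$ of strength at most $n$, the pair $(Y(\omega,j),z)$ is within $1/n$ of the product of the uniform law and the law of $z$.
\end{itemize}
\end{definition}

We construct both objects by downward induction on the level. The induction starts from the \emph{trivial sampler}. It has $p=1$ and $I=[r]$, its output is a uniform $tb\times r$ matrix read from the seed, all its rows are free, and $A_k$ and $B_k$ contain everything. Apart from the value of $p$, it meets all the requirements for any level, and acceptance is automatic.

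At level $n$ we use samplers with parameter $m=n^{300^c}$, for $c\in[s]$. Note that $\log m\le n^{1/4}$. If $n$ is low, then $\sqrt n<2\log r$, so $m$ is itself a level. An \emph{auxiliary sampler of level $m$} means a sampler of level $m$ if $n$ is low, and the trivial sampler if $n$ is high. Its density $p$ satisfies
\begin{equation}\label{aux}
p\sqrt r\ge n^{5000},\qquad\text{and, if $n$ is low,}\qquad p\sqrt r\le\min\{2^{h/2},r^{0.03}\}.
\end{equation}

\subsection{Registers}
Fix a level $n$, a dimension $D$ with $r^{0.4}\le D\le r^2$, and an integer $L\ge h$. A \emph{register} holds a state $X=(X_1,\dots,X_r)$ with $X_i\in[0,1)^D$. The first $L$ binary digits of all coordinates form its \emph{head}. The next $\bar a$ digits form its \emph{tail}, where $\bar a=0$ at a high level and $\bar a=\lceil2\log r\rceil$ at a low level. In both cases $2^{h+\bar a}\ge r^2$. Let $Z_{i,a}\in\{0,1\}^D$ be the vector of $(L+a)$-th digits of $X_i$. The \emph{record} $\rec(X)$ is the matrix whose $i$-th column lists the head and tail digits of $X_i$.

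The tail is too large to count in full towards the excess, so we confine its changes to a small subspace. For each $a\in[\bar a]$, cut $[r]$ into consecutive \emph{$a$-buckets} of length $(a+1)^2$, the last possibly shorter. Call $S\subseteq[r]$ \emph{spread} if no bucket contains three of its elements. Identify $\{0,1\}^D$ with $\mathbb F_{2^D}$, and label the columns by distinct elements of this field.

Let $X'$ agree with $X$ outside $S$, and let $Z'_{i,a}$ be its tail digits. The \emph{stored record} $T$ of this change has the head of $X'$. If $S$ is not spread, then $T$ has the tail of $X$. If $S$ is spread, then in each $a$-bucket we interpolate the values $Z'_{i,a}-Z_{i,a}$, $i\in S$, by the polynomial of least degree, taking zero if the bucket misses $S$. We obtain the tail of $T$ by adding the value of this polynomial to $Z_{i,a}$ at every $i$ in the bucket. In this case $T$ agrees with $\rec(X')$ on the columns of $S$.

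\begin{lemma}\label{store}
The tail of $T$ minus the tail of $X$ lies in a fixed subspace of dimension at most $2Dr$. If $X$ is uniform, $S$ is fixed and spread, and each $X'_i$ is a fixed function of $X_i$, then $T$ has the same law as $\rec(X')$.
\end{lemma}
\begin{IEEEproof}
The polynomials have degree at most $1$, so the dimension is at most $\sum_{a=1}^{\bar a}2D\lceil r/(a+1)^2\rceil\le2Dr$. Now condition on $(X_i)_{i\in S}$. The columns of $\rec(X')$ outside $S$ are then independent and uniform, and $T$ is obtained by adding fixed vectors to them.
\end{IEEEproof}

In our applications $S$ is $p$-random and independent of $X$. At a low level, $p\sqrt r$ is at most twice the upper bound in \eqref{aux}. We assume this for the rest of the subsection. It gives
\begin{equation}\label{spread}
\Pr(S\text{ is not spread})\le\sum_{a=1}^{\bar a}r(a+1)^4p^3\le r^{-0.4}.
\end{equation}

For an integer $0\le\ell\le(L-h)/\kappa$, \emph{window} $\ell$ of $X_i$ is $\{Q^\ell X_i\}$. A \emph{test} consists of a window $\ell$ and vectors $u_1,\dots,u_r\in\mathbb R^D$ with $\|u_i\|_\infty\le D^{-1/2}$. Let $\phi_i(X_i)$ be the number $\langle u_i,\{Q^\ell X_i\}-\frac12\rangle$ truncated to $[-\theta,\theta]$. The \emph{score} of $X$ is
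\[
G(X)=\sum_i\phi_i(X_i).
\]
We estimate the score by two functions of a record. Let $\hat X_i$ be the centre of the dyadic cube specified by the head of column $i$, and put
\[
\pi_{i,a}=2^{-h-a}\big|\langle u_i,Z_{i,a}-\tfrac12\rangle\big|,\qquad
\psi_i=\min\Big\{2\theta,\sum_{a=1}^{\bar a}\pi_{i,a}\Big\},
\]
\[
\hat G=\sum_i\phi_i(\hat X_i),\qquad \Psi=\sum_i(\psi_i-\E\psi_i).
\]
Here $\E\psi_i$ is the mean for a uniform record. Under the uniform law, $G$ and $\hat G$ have mean zero by the symmetry $x\mapsto1-x$. So \eqref{hoef} applies, with mean zero, to each of $G$, $\hat G$ and $\Psi$. Changing $n\sqrt r$ columns of a record changes each of $\hat G$ and $\Psi$ by at most $2\Theta$.

Call $(i,a)$ \emph{touched} if the $a$-bucket of $i$ meets $S$. Call $(X,S)$ \emph{regular} for the test if $S$ is spread and each of
\begin{equation}\label{regular}
|\Psi(\rec(X))|,\qquad \Big|\sum_{i\notin S}\big(\phi_i(X_i)-\phi_i(\hat X_i)\big)\Big|,\qquad \sum_{(i,a)\text{ touched}}\pi_{i,a}(\rec(X))
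\end{equation}
is at most $\Theta$.

\begin{lemma}\label{round}
If $X$ is uniform, then $(X,S)$ is regular with probability at least $1-n^{-10}$. If $(X,S)$ is regular, then for every $X'$ that agrees with $X$ outside $S$, the stored record $T$ satisfies
\[
|G(X')|\le|\hat G(T)|+|\Psi(T)|+4\Theta .
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{hoef}, each of the first two quantities in \eqref{regular} exceeds $\Theta$ with probability at most $2e^{-n^2/8}$. The third is zero at a high level. At a low level its mean is at most $pr\sum_a(a+1)^22^{-h-a}=O(2^{-h/2}\sqrt r)$. Markov's inequality and \eqref{spread} give the first assertion.

The points $X'_i$ and $\hat X'_i$ lie in the same dyadic cube of side $2^{-L}$, and $Q^\ell2^{-L}\le2^{-h}$. So for $i\in S$,
\[
|\phi_i(X'_i)-\phi_i(\hat X'_i)|\le\psi_i(T)+\sqrt D\,2^{-h-\bar a}\le\psi_i(T)+1/r.
\]
Let $y_i$ be the sum of $\pi_{i,a}(\rec(X))$ over those $a$ for which $(i,a)$ is touched. For $i\notin S$ we have $\psi_i(T)\ge\psi_i(\rec(X))-y_i$, because untouched digits do not change. For $i\in S$ all digits are touched, so $0\ge\psi_i(\rec(X))-y_i$. Hence
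\[
\sum_{i\in S}\psi_i(T)\le\Psi(T)-\Psi(\rec(X))+\sum_iy_i\le|\Psi(T)|+2\Theta .
\]
The columns outside $S$ contribute at most $\Theta$ in absolute value to $G(X')-\hat G(T)$. Thus $|G(X')-\hat G(T)|\le|\Psi(T)|+3\Theta+1$.
\end{IEEEproof}

We change states by the following operation. Let $\zeta$ be the function of period $1$ that equals $\min\{1,x/\eta,(1-x)/\eta\}$ on $[0,1]$. For $|w|\le\eta/2$, the map
\[
x\mapsto x-Q^{-\ell}w\,\zeta(Q^\ell x)
\]
is an increasing bijection of each interval between consecutive multiples of $Q^{-\ell}$. Its inverse is the \emph{push by $w$ in window $\ell$}. Vectors are pushed coordinatewise. A push moves window $\ell$ by an amount between $0$ and $w$, and by exactly $w$ if that window lies in $[2\eta,1-2\eta]$. It moves a window $\ell'<\ell$ by at most $Q^{\ell'-\ell}|w|$. It turns the uniform density into $1-w\zeta'(Q^\ell x)$.

For a given test, let the \emph{defect} $e_i(X_i)$ be the fraction of coordinates of $\{Q^\ell X_i\}$ outside $[2\eta,1-2\eta]$, plus $1$ if $|\langle u_i,\{Q^\ell X_i\}-\frac12\rangle|>\theta-1$. For uniform $X_i$, Chebyshev's inequality gives
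\begin{equation}\label{defect}
\E e_i(X_i)\le5\eta .
\end{equation}

\begin{lemma}\label{resp}
Let $X'_i$ arise from $X_i$ by a push by $w$ in the window $\ell$ of the test, followed by pushes that move this window by a further vector $d$. If $\|w\|_\infty,\|d\|_\infty\le\rho/\sqrt D$ and $\rho\le\eta/2$, then
\[
\big|\phi_i(X'_i)-\phi_i(X_i)-\langle u_i,w+d\rangle\big|\le2\rho\,e_i(X_i).
\]
\end{lemma}
\begin{IEEEproof}
Before truncation, the change in the inner product differs from $\langle u_i,w+d\rangle$ by at most $\rho/D$ for each coordinate outside $[2\eta,1-2\eta]$. The change itself is at most $2\rho\le1$ in absolute value. So truncation has no effect unless the initial inner product exceeds $\theta-1$ in absolute value, and then its effect is at most $2\rho$.
\end{IEEEproof}

\subsection{Selectors from samplers}
We cut a word into pieces and push each piece into its own window of a register, on sampled columns only. Two users can then be compared at the first piece where they differ. To keep the excess small, each register after the first is laid over the output of the previous sampler. That sampler tolerates the few columns that get overwritten.

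\begin{lemma}\label{selector}
Let $n$ be a level. Suppose that samplers exist at every level $m>n$, for all admissible heights and all $t\le m$. Then there is a selector of level $n$ for every admissible height $b$.
\end{lemma}
\begin{IEEEproof}
\emph{Vectors.} Put
\[
g=n^{160},\qquad g_0=g-\lfloor g/\kappa\rfloor,\qquad b_0=\lceil b/(sng_0)\rceil,\qquad b_1=ng_0b_0 .
\]
Since $b\ge r^{0.49}$, we have $b\le sb_1\le(1+1/n)b$. Pad a word $k$ with zero rows and cut it into words $k^{c,\ell}$ of height $g_0b_0$, where $c\in[s]$ and $0\le\ell<n$. We call $c$ the \emph{class}.

Regard each column of $k^{c,\ell}$ as $g_0$ symbols of $\mathbb F_{2^{b_0}}$, and encode it by a Reed--Solomon code of length $g$. This code has distance at least $g/\kappa$. Let $D_0=\lceil b_0/(\kappa-6)\rceil$. Represent the $2^{b_0}$ symbols by vectors in $[Q/8]^{D_0}$ that have equal Euclidean length and pairwise Hamming distance at least $D_0/\kappa$. Such vectors can be chosen greedily. Indeed, there are $2^{(\kappa-3)D_0}$ vectors, they have at most $D_0Q^2\le2^{D_0}$ lengths, and a Hamming ball of radius $D_0/\kappa$ has at most $2^{D_0}Q^{D_0/\kappa}=4^{D_0}$ points.

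Let $D=gD_0$, so that $r^{0.4}\le D\le r^2$. Concatenate the $g$ vectors obtained from column $i$ and divide by $(Q/8)\sqrt D$. This gives a vector $u_i^{c,\ell}(k)$ made of $g$ \emph{blocks}. These vectors, with window $\ell$, form the test $(c,\ell)$ of $k$.

Let $\Delta=u_i^{c,\ell}(j)-u_i^{c,\ell}(k)$. The two vectors have equal length, and their entries are multiples of $8/(Q\sqrt D)$. Hence
\begin{equation}\label{geom}
\langle\Delta,u_i^{c,\ell}(j)\rangle=\tfrac12\|\Delta\|_2^2,\qquad \|\Delta\|_1\le\tfrac18Q\sqrt D\,\|\Delta\|_2^2 .
\end{equation}
If the two columns differ, then $\Delta$ has at least $D/\kappa^2$ nonzero entries. As $Q<2n$, this gives $\|\Delta\|_2^2\ge16/(\kappa n)^2$.

\emph{The encoder.} For each class $c$, the seed contains the following independent items.
\begin{itemize}
\item The seed of an auxiliary sampler of level $m_c=n^{300^{s+1-c}}$ for $n$ words of height $g_0b_0$. This height is admissible, since $g_0b_0\ge\sqrt r/(sn^2)$. Let $I_c$ and $p_c$ be the set and density of this sampler. Let $Y^c$ be its output on $(j^{c,0},\dots,j^{c,n-1})$, where $j$ is our input.
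\item Independent numbers $\xi^c_v$, $v\in[g]$, equal to $1-n$ with probability $1/n$ and to $1$ otherwise. They have mean zero. Block $v$ is \emph{marked} in class $c$ if $\xi^c_v\ne1$.
\item A uniform state of a register with dimension $D$ and $L=\kappa n+h$.
\end{itemize}
The head of a register has $LD$ rows, and $b_1\le LD\le(1+O(1/\kappa))b_1$. For $c\ge2$, replace the first $b_1$ head rows of register $c$ by the free rows of $Y^{c-1}$. For every $c$, call the state now held $X^{c,0}(j)$.

Define $\tau_c$ by $\tau_cp_c\sqrt r=n^{15}$, so that $\tau_c\le n^{-4985}$ by \eqref{aux}. For $\ell=0,\dots,n-1$ in turn, obtain $X^{c,\ell+1}(j)$ from $X^{c,\ell}(j)$ by pushing each column $i\in I_c$ in window $\ell$. The push vector is $\tau_cu_i^{c,\ell}(j)$ with block $v$ multiplied by $\xi_v^c$. Let $T^c$ be the stored record of the change from $X^{c,0}(j)$ to $X^{c,n}(j)$, with $S=I_c$.

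The output consists of $T^1,\dots,T^s$, the non-free rows of $Y^1,\dots,Y^{s-1}$, and all of $Y^s$. Declare $b$ of the head rows free. The initial tails do not depend on $j$. So by Lemma~\ref{store} the excess is at most
\[
(sLD-b)+b_1+2sD+\sum_c\beta_{m_c}b_1\le O(b/s)+\beta_nb/6\le\beta_nb/2 .
\]

Let $H$ be the binary linear map that sends a column of $k$ to its Reed--Solomon symbols in the marked blocks, for all $(c,\ell)$. If every class has at most $2g/n$ marked blocks, then $H$ has at most $2sgb_0\le3b/n$ rows, and we pad it with zero rows. Otherwise we put $H=0$. There are at most $2^{sg}\le2^{n^{161}}$ possibilities for $H$.

\emph{Claim 1:} Fix $c$ and $j$, write $p=p_c$ and $\tau=\tau_c$, and let $\sigma=2n^{22}\tau$. Suppose that the initial state is uniform and independent of $(I_c,\xi^c)$. Then for each $0\le\ell\le n$, the state $X^{c,\ell}(j)$ is within $n^{-5}$ of uniform. Given $\xi^c$ and $i\in I_c$, its $i$-th column has $\chi^2$-divergence at most $2\sigma^2$ from uniform.

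\emph{Proof of Claim 1:} Fix $\xi=\xi^c$. One coordinate of a pushed column undergoes pushes $w_0,\dots,w_{\ell-1}$, each at most $w^*=n\tau/\sqrt D$ in absolute value. Its final density at $x$ is
\[
1+f_\xi(x)=\prod_{l<\ell}\big(1-w_l\zeta'(Q^lx_l)\big),
\]
where $x_l$ is obtained from $x$ by undoing the pushes in windows after $l$. We have $\int f_\xi=0$ and $|f_\xi|\le2nw^*/\eta=\sigma/\sqrt D$. This proves the second assertion, since $e^{\sigma^2}-1\le2\sigma^2$.

Next, $|Q^lx_l-Q^lx|\le w^*$, and $\zeta'$ is piecewise constant with three jumps per period. So $\zeta'(Q^lx_l)=\zeta'(Q^lx)$ outside a set of $x$ of measure at most $6w^*$. Expanding the product gives
\[
\Big\|f_\xi(x)+\sum_{l<\ell}w_l\zeta'(Q^lx)\Big\|_{L^2}\le\frac{\sigma^2}{D}+\frac{\sigma}{\sqrt D}\sqrt{6w^*}\le\sigma D^{-3/4}.
\]
Each $w_l$ has mean zero over $\xi$, and therefore $\|\E_\xi f_\xi\|_{L^2}\le\sigma D^{-3/4}$.

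Let $\xi'$ be an independent copy of $\xi$. Let $\rho_i$ be the sum of $\int f_\xi f_{\xi'}$ over the $D$ coordinates of column $i$, so that $|\rho_i|\le\sigma^2$. Given $\xi$, the columns are independent and each is pushed with probability $p$. The densities of column $i$ under $\xi$ and $\xi'$ thus have inner product at most
\[
1+p^2(e^{\rho_i}-1)\le\exp\big(p^2(\rho_i+\sigma^4)\big).
\]
Put $\Lambda=rp^2\sigma^2=4n^{74}$. The quantity $p^2\sum_i\rho_i$ is a sum of $g$ independent terms, one for each block, each at most $\Lambda/g$ in absolute value. Its mean is at most $\Lambda D^{-1/2}$. So the divergence of the whole state from uniform satisfies
\[
1+\chi^2\le e^{\Lambda\sigma^2}\,\E\exp\Big(p^2\sum_i\rho_i\Big)\le\exp\Big(\Lambda\sigma^2+\frac{\Lambda}{\sqrt D}+\frac{\Lambda^2}{2g}\Big)\le1+n^{-10}.
\]
This proves Claim 1.

\emph{Claim 2:} For each $j$, the output is within $n^{-3}$ of uniform.

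\emph{Proof of Claim 2:} Let $O_c$ consist of $T^1,\dots,T^c$, the non-free rows of $Y^1,\dots,Y^{c-1}$, and all of $Y^c$. It is a function of $O_{c-1}$ and the seed items of class $c$. Suppose that $O_{c-1}$ is exactly uniform. Then $X^{c,0}(j)$ is uniform and independent of the rows of $O_{c-1}$ that are copied into $O_c$.

Given $\xi^c$, the state $X^{c,n}(j)$ is a view of $I_c$ of strength at most $2\Lambda\le m_c$. Apply hiding, average over $\xi^c$, and use Claim 1. This shows that $(Y^c,X^{c,n}(j))$ is within $1/m_c+n^{-5}$ of uniform. By Lemma~\ref{store} and \eqref{spread}, passing from the record to the stored record costs at most $r^{-0.4}$ more. So each class adds at most $2n^{-5}$ to the distance from uniform. Since $2sn^{-5}\le n^{-3}$, Claim 2 follows.

\emph{The sets $A_k$ and $B_k$.} A seed lies in $A_k$ if the following hold for every $c$.
\begin{itemize}
\item The seed of sampler $c$ lies in that sampler's set $A$ for the input $(k^{c,\ell})_\ell$. At most $2g/n$ blocks are marked, and $|I_c|\le2p_cr$.
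\item For each test $(c,\ell)$ of $k$, the pair $(X^{c,0}(k),I_c)$ is regular, and
\[
|G(X^{c,\ell}(k))|\le\Theta,\qquad |G(X^{c,n}(k))|\le\Theta,\qquad \sum_{i\in I_c}e_i(X^{c,\ell}_i(k))\le n^{-10}p_cr .
\]
\end{itemize}
By Chebyshev's inequality, the first item fails with probability at most $1/m_c+n/g+1/(p_cr)$. The state $X^{c,0}(k)$ is independent of $(I_c,\xi^c)$ and within $n^{-300}$ of uniform. For a uniform initial state, Claim 1 and \eqref{defect} bound the mean defect of a pushed column by $5\eta+3\sigma$. By Lemma~\ref{round}, Claim 1, \eqref{hoef} and Markov's inequality, the conditions for each of the $sn$ tests fail with probability $O(n^{-5})$. Hence $\Pr(A_k)\ge1-n^{-3}$.

From any matrix of the output size we can read candidates for all $T^c$ and $Y^c$. For $c<s$, we read the free rows of $Y^c$ from the first $b_1$ head rows of $T^{c+1}$. The matrix lies in $B_k$ if each candidate $Y^c$ lies in the set $B$ of sampler $c$ for the input $(k^{c,\ell})_\ell$, and
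\[
|\hat G(T^c)|\le\Theta,\qquad|\Psi(T^c)|\le\Theta
\]
for every test $(c,\ell)$ of $k$. Each candidate is uniform when the matrix is uniform. So $B_k$ misses a fraction at most $s2^{-n^{300}}+4sne^{-n^2/2}\le n^{-3}2^{-n}$.

\emph{Claim 3:} If $k\ne j$ accepts $(\omega,j)$, then $Hk\ne Hj$.

\emph{Proof of Claim 3:} Suppose that $Hk=Hj$. Let $(c,\ell)$ be the lexicographically first pair with $j^{c,\ell}\ne k^{c,\ell}$, and write $p=p_c$ and $\tau=\tau_c$.

We first check that acceptance holds in sampler $c$. This is automatic at a high level. At a low level, register $c+1$ changes its head only on $I_{c+1}$. So for $c<s$, the true $Y^c$ differs from a member of the required set in at most
\[
|I_{c+1}|+n\sqrt r\le(2m_{c+1}^{250}+n)\sqrt r\le m_c\sqrt r
\]
columns. For $c=s$ the bound is $n\sqrt r$. By separation, $j^{c,\ell}$ and $k^{c,\ell}$ differ in at least $\delta pr/2$ columns of $I_c$.

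All earlier pieces of $j$ and $k$ agree. Hence $X^{c,0}(j)=X^{c,0}(k)$ and $X^{c,\ell}(j)=X^{c,\ell}(k)$. Call the latter state $X$, and let $X'=X^{c,n}(j)$. Let $G_j$ and $G_k$ be the scores for the tests $(c,\ell)$ of $j$ and $k$. Since $\omega\in A_j\cap A_k$, each of $|G_j(X)|$, $|G_j(X')|$ and $|G_k(X)|$ is at most $\Theta$. Acceptance gives $|\hat G(T^c)|,|\Psi(T^c)|\le3\Theta$ for the test of $k$. So $|G_k(X')|\le10\Theta$ by Lemma~\ref{round}.

Let $\Delta_i=u_i^{c,\ell}(j)-u_i^{c,\ell}(k)$. For input $j$, let $w_i$ be the push of column $i$ in window $\ell$, and let $d_i$ be the further displacement of this window by the later pushes. Apply Lemma~\ref{resp} with $\rho=n\tau$ to both tests and subtract. This gives
\begin{equation}\label{balance}
\sum_{i\in I_c}\langle\Delta_i,w_i+d_i\rangle\le13\Theta+4n^{-9}\tau pr\le14\Theta .
\end{equation}
Since $Hj=Hk$, the vector $\Delta_i$ vanishes on the marked blocks. On the other blocks $w_i$ equals $\tau u_i^{c,\ell}(j)$, and the entries of $d_i$ are at most $\tau/((Q-1)\sqrt D)$ in absolute value. By \eqref{geom}, the $i$-th term in \eqref{balance} is at least $\tau\|\Delta_i\|_2^2/4$. The sum is therefore at least
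\[
\frac{\delta pr}{2}\cdot\frac{4\tau}{(\kappa n)^2}=\frac{2\delta n^2}{\kappa^2}\,\Theta>14\Theta .
\]
This contradiction proves Claim 3 and the lemma.
\end{IEEEproof}

\subsection{Samplers from selectors}
A selector shortens a word by a factor of about $n/3$. On the shortened words we can afford nearly orthogonal vectors. These let us transfer separation from a larger sample to a smaller one with almost no loss.

\begin{lemma}\label{sampler}
Under the hypothesis of Lemma~\ref{selector}, there is a sampler of level $n$ for $t$ words of height $b$, for every $t\le n$ and every admissible $b$.
\end{lemma}
\begin{IEEEproof}
\emph{The encoder.} On input $j=(j^1,\dots,j^t)$, apply independent selectors of level $n$ to the $t$ words. Let $H_1,\dots,H_t$ be their matrices, and let $b'=\lceil3b/n\rceil$. Apply an independent auxiliary sampler of level $m=n^{300}$ to $(H_\ell j^\ell)_\ell$; the height $b'$ is admissible for it. Let $Y^0$, $I_0$ and $p_0$ be its output, set and density. Choose an independent $p$-random set $I$, where $p=n^{250}/\sqrt r\le p_0$. Define
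\[
\Sigma=n^{93}\sqrt r,\qquad \tau_0=\frac{\Sigma}{p_0r},\qquad \tau=\frac{\Sigma}{pr}=n^{-157},\qquad
\lambda_i=\tau_0\mathbf 1_{i\in I_0}-\tau\mathbf 1_{i\in I}.
\]
Then $\E\lambda_i=0$, $|\lambda_i|\le\tau$ and $\E|\lambda_i|\le2p\tau$.

Let $\gamma=n^{-1/8}$ and $D=\lceil4b'/\gamma^2\rceil$, so that $r^{0.4}\le D\le r^2$. Represent the elements of $\mathbb F_2^{b'}$ by vectors in $\{\pm D^{-1/2}\}^D$ whose pairwise inner products are at most $\gamma$ in absolute value. A random choice works with positive probability, by \eqref{hoef} and a union bound. Let $u_i^\ell(j)$ represent column $i$ of $H_\ell j^\ell$. These vectors, with window $0$, form test $\ell$ of $j$.

The seed also contains independent uniform states $X^1,\dots,X^t$ of registers with dimension $D$ and $L=h$. Push $X_i^\ell$ by $\lambda_iu_i^\ell(j)$ in window $0$, and call the new state $\tilde X^\ell(j)$. Let $T^\ell$ be the stored record, with $S=I_0\cup I$. The output consists of the selector outputs, $Y^0$ and $T^1,\dots,T^t$. Its free rows are those of the selectors. Its excess is at most
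\[
t\beta_nb/2+2tb'+t(h+2)D\le tb\big(\beta_n/2+O(n^{-1/4})\big)\le\beta_ntb .
\]

\emph{Hiding.} Fix $j$ and the selector seeds. Let $z$ be a view of $I$ of strength at most $n$, so that $\chi^2(P_i^1\|P_i^0)\le n^{-499}$. Put
\[
z_i^*=(\tilde X_i^1(j),\dots,\tilde X_i^t(j),z_i).
\]
With respect to the auxiliary seed, $z^*$ is a view of $I_0$. By joint convexity, we may fix $\mathbf 1_{i\in I}$ when bounding its strength. The two densities of a register coordinate are then at least $\frac12$, and they differ by at most $\tau_0/(\eta\sqrt D)$. So the strength is at most
\[
rp_0^2\big(e^{2t\tau_0^2/\eta^2}-1\big)\le4n^{227}\le m.
\]
Hence $(Y^0,z^*)$ is within $1/m$ of the product of the uniform law and the law of $z^*$.

The entries $z_i^*$ are independent. We compare the law of $z_i^*$ with the product of the uniform law and the law of $z_i$. Write $\lambda=\lambda_i$ and $\iota=\mathbf 1_{i\in I}$. Given $\iota$, the density of $z_i$ relative to its unconditional law has the form $1+(\iota-p)f$, where $\E f=0$ and $\E f^2\le2n^{-499}$. Since $\int_0^1\zeta'^2=2/\eta$, the joint densities of the $t$ register columns for two values $\lambda,\lambda'$ have inner product
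\[
\Big(1+\frac{2\lambda\lambda'}{\eta D}\Big)^{tD}=1+\sum_{d\ge1}c_d(\lambda\lambda')^d,\qquad 0\le c_d\le(2n^{21})^d .
\]
Averaging over two independent copies of $(\lambda,\iota)$ shows that the divergence for column $i$ is
\[
\chi_i^2=\sum_{d\ge1}c_d\Big[(\E\lambda^d)^2+\E f^2\cdot\big(\E[\lambda^d(\iota-p)]\big)^2\Big].
\]
We have $\E\lambda=0$ and $\E|\lambda|^d\le2p\tau^d$. With $y=2n^{21}\tau^2=2n^{-293}$, it follows that
\[
\sum_i\chi_i^2\le4rp^2\big(2y^2+4n^{-499}y\big)=O(n^{-86}).
\]
So $z^*$ is within $n^{-40}$ of the product of the uniform law and the law of $z$.

By Lemma~\ref{store} and \eqref{spread}, the tuple $(Y^0,T^1,\dots,T^t,z)$ is now within $1/m+n^{-40}+r^{-0.4}$ of the product of the uniform law and the law of $z$. This holds for every value of the selector seeds. The selector outputs are jointly within $tn^{-3}$ of uniform. The sum of these errors is less than $1/n$, which proves hiding. Taking $z$ constant shows that the output is within $1/n$ of uniform.

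\emph{The sets $A_k$ and $B_k$.} The event $A_k$ requires the events of the selectors for $k^1,\dots,k^t$, and that of the auxiliary sampler for $(H_\ell k^\ell)_\ell$. For each test $\ell$ of $k$, it also requires that $(X^\ell,S)$ be regular and that
\[
|G(X^\ell)|\le\Theta,\qquad|G(\tilde X^\ell(k))|\le\Theta,\qquad\sum_i|\lambda_i|e_i(X_i^\ell)\le n^{-10}\Sigma .
\]
Given the selector seeds, we have just seen that $\tilde X^\ell(k)$ is within $n^{-40}$ of uniform. By Lemma~\ref{round}, \eqref{hoef}, \eqref{defect} and Markov's inequality, $A_k$ fails with probability at most $t(n^{-3}+O(n^{-10}))+1/m\le1/n$.

The set $B_k$ may not depend on the seed, so it checks all possible hashes. It requires that each selector part lie in the set of that selector for $k^\ell$. For \emph{every} tuple $(H_1,\dots,H_t)$ from the families of the selectors, it also requires that $Y^0$ lie in the auxiliary set for $(H_\ell k^\ell)_\ell$, and that
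\[
|\hat G(T^\ell)|\le\Sigma/n,\qquad|\Psi(T^\ell)|\le\Sigma/n
\]
for the $t$ tests of $k$ defined by this tuple. There are at most $2^{n^{162}}$ tuples. By \eqref{hoef} with $x=n^{82}$, the fraction of matrices missed is at most
\[
tn^{-3}2^{-n}+2^{n^{162}}\big(2^{-m}+4te^{-n^{164}/2}\big)\le2^{-n}/n .
\]

\emph{Separation.} Let $k$ accept $(\omega,j)$, and let $k^\ell\ne j^\ell$. Acceptance then holds in selector $\ell$ and in the auxiliary sampler. Hence $H_\ell k^\ell\ne H_\ell j^\ell$, and these two words differ in at least $(\delta-m^{-1/10})p_0r$ columns of $I_0$.

Consider test $\ell$ of $j$ and test $\ell$ of $k$. Their scores at $X^\ell$ and at $\tilde X^\ell(j)$ are all $O(\Sigma/n)$. Three of these bounds are part of $A_j\cap A_k$, and the fourth follows from acceptance and Lemma~\ref{round}. Apply Lemma~\ref{resp} to both tests, with $\rho=|\lambda_i|$ and $d=0$, and subtract. We get
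\[
\sum_i\lambda_i\big(1-\langle u_i^\ell(k),u_i^\ell(j)\rangle\big)=O(\Sigma/n).
\]
The bracket is $0$ in columns where the hashed words agree, and lies in $[1-\gamma,1+\gamma]$ elsewhere. If they differ in $x$ columns of $I$, then
\[
(1+\gamma)\tau x\ge(1-\gamma)(\delta-m^{-1/10})\Sigma-O(\Sigma/n).
\]
Since $\Sigma=\tau pr$, this gives $x\ge(\delta-O(\gamma))pr\ge(\delta-n^{-1/10})pr$. The words $j^\ell$ and $k^\ell$ differ in each of these $x$ columns.
\end{IEEEproof}

For a given $r$ there are finitely many levels. So Lemmas~\ref{selector} and~\ref{sampler} show, by downward induction, that selectors and samplers exist at every level and for every admissible height.

\subsection{Caching and delivery from a clique cover of $\Lbarsq$}
We now fix the matrix $H$ of a selector and keep only users with one value of $Hk$. Among these users, acceptance implies equality.

\begin{theorem}\label{params}
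Let $n$ be a level, let $22n^{-3}\le\mu<1$, and let $K\le\frac12|\cC|^{r-\lceil3r/n\rceil}$. For every $N$, there is a coded caching scheme for $K$ users, with symmetric uncoded caching and clique cover delivery, such that
\[
F\le2^{(1+\beta_n)r^2},\qquad \frac MN\le\mu,\qquad R\le4n^32^{n^{161}} .
\]
\end{theorem}
\begin{IEEEproof}
Take a selector of level $n$ and height $r$. Let $\mathcal Y$ be the set of all matrices of its output size, and put $J=2^{n^{161}}$. Call $y\in\mathcal Y$ \emph{heavy} for $k$ if $\Pr(Y(\omega,k)=y)>2/|\mathcal Y|$. Since $Y(\omega,k)$ is within $n^{-3}$ of uniform, it is heavy with probability at most $2n^{-3}$. Let $A_k^*$ be the event that $\omega\in A_k$ and that $Y(\omega,k)$ lies in $B_k$ and is not heavy for $k$. It fails with probability at most $5n^{-3}$.

The free rows and the excess subspace together define a subspace of $\mathcal Y$. Let $F$ be its cardinality, so that $F\le2^{(1+\beta_n)r^2}$. All outputs for one seed lie in a single coset of this subspace. The \emph{type} of a seed is this coset together with $H$. There are at most $J|\mathcal Y|/F$ types, so those of probability less than $F/(2J|\mathcal Y|)$ have total probability at most $\frac12$. Among the other types there is therefore one for which the conditional failure probability of $A_k^*$, averaged over $k\in\cC^r$, is at most $10n^{-3}$.

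Condition on this type from now on. The matrix $H$ is fixed, all outputs lie in a set of size $F$, and for all $k$ and $y$,
\begin{equation}\label{light}
\Pr\big(A_k^*\text{ and }Y(\omega,k)=y\big)\le4J/F .
\end{equation}
Choose a nonempty fibre $\mathcal K_0$ of the linear map $k\mapsto Hk$ on which the average failure probability is at most $10n^{-3}$. Its size is at least $|\cC|^{r-\lceil3r/n\rceil}\ge2K$.

Let $R_0=4n^3J$. Independently for each $f\in[F]$, draw a seed $\omega_f$ from the conditional law and a uniform colour $c_f\in[R_0]$. Give $(k,f)\in\mathcal K_0\times[F]$ the label $(Y(\omega_f,k),c_f)$ if $\omega_f\in A_k^*$, and no label otherwise. Call $(k,f)$ \emph{good} if it has a label that no other pair $(k,f')$ has. By \eqref{light}, the expected fraction of pairs that are not good is at most $10n^{-3}+4J/R_0=11n^{-3}$. Fix a choice that attains this bound. At least half of the members of $\mathcal K_0$ then have at most $22n^{-3}F\le\mu F$ pairs that are not good. Take $K$ of them as the users. Let $V$ consist of exactly $F-\lfloor\mu F\rfloor$ good pairs for each user.

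Let $(j,f)$ and $(k,f')$ be distinct members of $V$ with the same label. Then $j\ne k$, because the pairs are good. Suppose that $(k,f)\in V$. Then $\omega_f\in A_j\cap A_k$ and
\[
Y(\omega_f,j)=Y(\omega_{f'},k)\in B_k.
\]
So $k$ accepts $(\omega_f,j)$, and hence $Hk\neq Hj$. This contradicts $j,k\in\mathcal K_0$. Thus $(k,f)\notin V$, and in particular $f\ne f'$. By symmetry, $(j,f')\notin V$.

By \eqref{clique}, the pairs with a given label form a transmission clique. There are at most $R_0F$ labels, so Lemma~\ref{cover} completes the proof.
\end{IEEEproof}

\section{Asymptotic analysis of the scheme}\label{asym}
The rate in Theorem~\ref{params} depends only on $n$. We therefore keep $n$ fixed and let $r$ grow.

\begin{theorem}\label{main}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For every $\mu\in(0,1)$, every $K\ge K_0(\mu,\varepsilon)$ and every $N$, there is a coded caching scheme for $K$ users and $N$ files, with symmetric uncoded caching and clique cover delivery, such that
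\[
\frac MN\le\mu,\qquad F\le K^{1+\varepsilon},\qquad R\le2^{C_\varepsilon\mu^{-54}} .
\]
\end{theorem}
\begin{IEEEproof}
We may assume $\varepsilon\le\frac12$. Choose $n_1\ge n_0$, depending only on $\varepsilon$, such that $\beta_{n_1}$ and $4/n_1$ are at most $\varepsilon/5$. Put $n=\max\{n_1,\lceil3\mu^{-1/3}\rceil\}$, so that $22n^{-3}\le\mu$. Let $r$ be the least positive integer with $2^{(1-2\varepsilon/5)r^2}\ge K$. For large $K$, the integer $n$ is a level, and
\[
\tfrac12|\cC|^{r-\lceil3r/n\rceil}\ge2^{(1-\varepsilon/5)^2r^2-1}\ge K .
\]
Theorem~\ref{params} gives a scheme with $M/N\le\mu$ and $R\le2^{n^{162}}\le2^{C_\varepsilon\mu^{-54}}$. By the minimality of $r$,
\[
\frac{\log F}{\log K}\le\frac{1+\varepsilon/5}{1-2\varepsilon/5}\cdot\frac{r^2}{(r-1)^2},
\]
which is at most $1+\varepsilon$ for large $K$.
\end{IEEEproof}

Fix $\mu\in(0,1)$, and consider symmetric uncoded caching with $N\ge K$ and $M/N\le\mu$. Theorems~\ref{LB} and~\ref{main} show that the infimum of the exponents $a$ for which a bounded rate is possible with $F=O(K^a)$ is exactly $1$. This answers the question of \cite{SZG} as far as the exponent is concerned. Letting $\mu$ and $\varepsilon$ tend to zero sufficiently slowly with $K$ gives the following.

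\begin{corollary}
Let $\rho(K)$ be any function that tends to infinity. For all large $K$ there are schemes with $M/N=o(1)$, $F\le K^{1+o(1)}$ and $R\le\rho(K)$.
\end{corollary}

The known correspondence between such schemes and induced matchings \cite{SZG,STD} gives a second consequence.

\begin{corollary}\label{RSgraph}
For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $\nu$, some bipartite graph on $\nu$ vertices is the edge-disjoint union of at least $\nu^{1-\varepsilon}$ induced matchings, all of the same size, which is at least $c\nu$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{main} with $\mu=\frac12$ and $K=\lceil\nu^{1-\varepsilon}\rceil$, so that $F=o(\nu)$. Let $R$ be the bound on the rate. For each $(k,f)\in V$, join the index $f$ to the transmission clique that contains $(k,f)$, by an edge of colour $k$. By \eqref{clique}, these edges are distinct and each colour forms a matching. The matchings have a common size, at least $F/2$.

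Suppose that an edge of colour $j\ne k$ joined two vertices covered by colour $k$. Then some clique would contain $(j,f)$ and $(k,f')$ with $(k,f)\in V$, contrary to \eqref{clique}. So the matchings are induced. The graph has at most $(R+1)F$ vertices. Take $\lfloor\nu/((R+1)F)\rfloor$ disjoint copies with the same colours, and add isolated vertices. This gives the assertion with $c=1/(4R+4)$.
\end{IEEEproof}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Scheme & $M/N$ & $R$ & $F$\\ \hline
\cite{MaN} & any constant & $O(1)$ & $2^{\Theta(K)}$\\ \hline
\cite{SZG} & small constant & $O(1)$ & $2^{O(K^{\varepsilon})}$\\ \hline
\cite{CBK} & small constant & $\Theta(K/\log K)$ & $K^{O(\log K)}$\\ \hline
\cite{CK} & small constant & $\Theta(K/\log^2K)$ & $K^{O(\log K)}$\\ \hline
\cite{STD} & $o(1)$ & $O(K^{\varepsilon})$ & $K$\\ \hline
Graphs of \cite{GKK} & $\frac12+\varepsilon$ & $O(1)$ & $K^{O(\log\log K)}$\\ \hline
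Theorem~\ref{main} & any constant & $O(1)$ & at most $K^{1+\varepsilon}$\\ \hline
\end{tabular}
\caption{Asymptotic parameters as $K\to\infty$. Here $\varepsilon>0$ is arbitrarily small and fixed. Implied constants may depend on $\varepsilon$ and on the other fixed parameters of each scheme.}
\label{tab}
\end{table}

Table~\ref{tab} compares the scheme with earlier ones. Relative to \cite{CBK}, the average number of users served by a transmission grows from $\Theta(\log K)$ to $\Theta(K)$, while the subpacketization falls from quasi-polynomial to $K^{1+\varepsilon}$. Our bound on the rate grows as $\varepsilon\to0$. We do not know whether a single constant rate is compatible with $F=K^{1+o(1)}$ in this framework, or whether the constant $c$ in Corollary~\ref{RSgraph} can be made independent of $\varepsilon$.

\end{document}
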